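\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Out}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wnego}{\mathsf{wnego}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\court}{\mathsf{court}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\ent}{\mathsf{in}}
\newcommand{\chk}{\mathsf{check}}

\title{Uncomputable Pure Equilibria in Finite Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

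\begin{document}
\maketitle

\begin{abstract}
In a discounted-sum game played on a finite graph, the pure subgame-perfect equilibria (SPEs) are determined by finitely many real numbers, which form the least fixed point of the weak negotiation function. We show that those numbers can be uncomputable. For every rational discount factor, there is a turn-based deterministic game, with two players and rational rewards, in which the worst SPE payoff of a player is Turing equivalent to the halting problem. More precisely, the Turing degrees of such payoffs are exactly the computably enumerable degrees. The constrained existence problem of pure SPEs is therefore undecidable with two players, even in one fixed game.

We then show that, with nine players, every effectively closed set of infinite words is computably homeomorphic to the set of pure SPE outcomes that meet one payoff constraint. Thus, a constraint may be met by some SPE and by no computable one. Finally, we construct a finite multiplayer stage game whose discounted repetition has pure SPEs, none of which is computable.
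\end{abstract}

\section{Introduction}

\paragraph{Subgame-perfect equilibria.}
A strategy profile is a \emph{subgame-perfect equilibrium} (SPE) if there is no history after which a player can gain by deviating. Whether a play can be sustained by an SPE depends on how severely deviations can be punished. But the punishments must be SPEs too, so their severity depends in turn on the punishments available. This paper is about the computational power of that circularity. Throughout, strategies are pure and games have no chance moves.

\paragraph{Discounted-sum games.}
In a discounted-sum game, each edge of a finite graph carries a rational reward for each player, and the $n$-th reward is weighted by $\beta^n$. Such games always have SPEs~\cite{FL83}. The \emph{constrained existence problem} asks whether one of them gives each player a payoff in a prescribed interval. Brice, Raskin and van den Bogaard showed that this problem is co-recursively enumerable, and at least as hard as the \emph{target discounted-sum problem}~\cite{BRV23,thesis}. They left its decidability open. The target discounted-sum problem is itself open in general, and decidable when $1/\beta$ is an integer~\cite{BHO15}.

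\paragraph{The weak negotiation function.}
Brice recently introduced the \emph{weak negotiation function}~\cite{Brice26}. Its least fixed point $\lambda^\star$ labels each vertex with the payoff that its owner must be granted from there. In mean-payoff games, he proves that $\lambda^\star$ is rational and has polynomial size, which yields an $\mathsf{NP}$ algorithm for weak SPEs. He also observes that his characterisation applies to discounted-sum games, where weak SPEs and SPEs coincide. We ask how complicated $\lambda^\star$, and the equilibria that it describes, can be in those games.

\paragraph{Contributions and structure.}
All our results hold for every rational discount factor $\beta\in(0,1)$, including $\beta=1/2$. Sections~\ref{sec:background} and~\ref{sec:wnego} give the background, and discuss earlier work.

In Section~\ref{sec:tests}, we show that the least fixed point of a two-player game can encode the least solution of a system of lexicographic conditions on infinite words (Theorem~\ref{thm:systems}). The number of conditions is arbitrary, because they are checked in different subgames.

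In Section~\ref{sec:punishments}, we make such systems compute. We obtain that the Turing degrees of worst SPE payoffs in two-player games are exactly the computably enumerable ones (Theorem~\ref{thm:degrees}). In particular, there is one two-player game for which the constrained existence problem, with only the intervals as input, is undecidable. When the game is part of the input, the problem is $\Pi^0_1$-complete with two players, and the best SPE payoff cannot be approximated (Theorem~\ref{thm:gap}). Two players are necessary, since a player who is alone simply gets their optimal payoff.

In Section~\ref{sec:outcomes}, we turn from payoffs to the equilibria themselves. With nine players, the SPE outcomes that meet one payoff constraint can form a copy of any effectively closed set (Theorem~\ref{thm:universal}). They can thus all be uncomputable, and deciding whether some SPE outcome satisfies a B\"uchi condition is $\Sigma^1_1$-complete (Corollary~\ref{cor:buchi}). In repeated games with sufficiently many players, no constraint is needed: pure SPEs can exist and all be uncomputable (Theorem~\ref{thm:repeated}).

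\section{Background}\label{sec:background}

\subsection{Games and equilibria}

\begin{definition}[Discounted-sum game]
A \emph{discounted-sum game}, or \emph{game}, consists of a finite set $\Pi$ of players, a finite graph $(V,E)$ in which every vertex has an outgoing edge, a partition $(V_i)_{i\in\Pi}$ of $V$, reward functions $r_i:E\to\Q$, and a rational discount factor $\beta\in(0,1)$. A \emph{play} is an infinite path $\pi=\pi_0\pi_1\dots$, and it gives player $i$ the payoff:
\[
\mu_i(\pi)=\sum_{n\geq0}\beta^n r_i(\pi_n\pi_{n+1}).
\]
\end{definition}

We write $\pi_{\geq n}$ for the suffix $\pi_n\pi_{n+1}\dots$. Given an initial vertex, a \emph{strategy} for player $i$ maps each history that ends in $V_i$ to a successor of its last vertex. A strategy profile generates one play, its \emph{outcome}. It is an \emph{SPE} if, after every history, no player can increase their payoff by changing their own strategy. A play $\pi$ is an \emph{SPE outcome} if it is the outcome of an SPE from the initial vertex $\pi_0$.

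We use two classical consequences of the continuity of payoffs~\cite{FL83}. First, there is an SPE from every vertex. Second, a profile is an SPE as soon as, after every history, no player gains by changing only their next move. In particular, SPEs coincide here with the \emph{weak SPEs} of~\cite{BBMR15}.

\begin{definition}[Constrained existence problem]
Given a game, an initial vertex, and two vectors $\bar x,\bar y\in\Q^\Pi$, is there an SPE outcome $\pi$ from that vertex with $\bar x\leq\mu(\pi)\leq\bar y$?
\end{definition}

\subsection{Computability}

We abbreviate \emph{computably enumerable} as c.e. A set of infinite words over a finite alphabet is \emph{effectively closed} if it consists of the words that have no prefix in some c.e.\ set. As an input, it is given by a program that enumerates those forbidden prefixes. By compactness, emptiness of effectively closed sets is semi-decidable, and their projections are effectively closed, uniformly. Some nonempty effectively closed sets have no computable element, for instance the set of separators of two computably inseparable c.e.\ sets~\cite{JS72}.

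Two sets of infinite words are \emph{computably homeomorphic} if there is a bijection between them that is computed, in each direction, by an oracle machine. The \emph{Turing degree} of a real number $p$ is that of the set $\{t\in\Q\mid t<p\}$.

\section{The weak negotiation function in discounted-sum games}\label{sec:wnego}

\subsection{A characterisation of SPEs}

A \emph{requirement} is a mapping $\lambda:V\to\mathbb{R}\cup\{\pm\infty\}$. A play $\pi$ is \emph{$\lambda$-consistent} if $\mu_i(\pi_{\geq n})\geq\lambda(\pi_n)$ whenever $\pi_n\in V_i$. The weak negotiation function~\cite{Brice26} is defined, for $v\in V_i$, by:
\[
\wnego(\lambda)(v)=\max_{vw\in E}\ \inf\{\mu_i(v\chi)\mid\chi\text{ is a $\lambda$-consistent play from }w\}.
\]
SPE outcomes are the plays consistent with its least fixed point $\lambda^\star$. We use that characterisation in a form that goes back to~\cite{Abreu88,APS90}.

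\begin{definition}[Self-enforcing set]
A set $\F$ of plays, with arbitrary first vertices, is \emph{self-enforcing} if it is closed under taking suffixes and if, for every $\pi\in\F$ from a vertex $v\in V_i$ and every edge $vw$, there is $\chi\in\F$ from $w$ with $\mu_i(v\chi)\leq\mu_i(\pi)$.
\end{definition}

The condition always holds for the first edge of $\pi$, with $\chi=\pi_{\geq1}$. We will therefore only check it for the other edges, the \emph{deviations}. The next lemma is essentially known~\cite{Abreu88,BRV23,Brice26}.

\begin{lemma}\label{lm:basic}
The set $\Out$ of all SPE outcomes is the largest self-enforcing set. It is effectively closed, uniformly in the game.
\end{lemma}

\begin{proof}
The continuation of an SPE after any history is an SPE, hence $\Out$ is self-enforcing. Conversely, let $\F$ be self-enforcing and let $\pi\in\F$. Consider the profile that follows $\pi$ and that, after each deviation from the current play, switches to a play $\chi$ given by the definition. No player gains by changing one move, hence it is an SPE.

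Now, let $\Out_0$ be the set of all plays. Let $\Out_{k+1}$ be the set of plays $\pi$ such that, for every $n$ and every edge $\pi_nw$, there is $\chi\in\Out_k$ from $w$ with $\mu_i(\pi_n\chi)\leq\mu_i(\pi_{\geq n})$, where $i$ controls $\pi_n$. Payoffs can be computed to any precision from finite prefixes, so these sets are effectively closed, uniformly in $k$. They decrease and contain $\Out$. By compactness, their intersection is self-enforcing, and is therefore equal to $\Out$.
\end{proof}

\begin{definition}[Punishment value]
The \emph{punishment value} $p_i(v)$ is the least payoff of player $i$ in an SPE outcome from $v$.
\end{definition}

That minimum exists because $\Out$ is compact. With this notation, we have $\lambda^\star(v)=\max_{vw\in E}\,(r_i(vw)+\beta p_i(w))$ for $v\in V_i$.

\begin{remark}\label{rk:upper}
By Lemma~\ref{lm:basic}, the SPE outcomes that satisfy given constraints form an effectively closed set. The constrained existence problem is thus in $\Pi^0_1$, and the set of rationals $t<p_i(v)$ is c.e.
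\end{remark}

\subsection{Instant edges}

It is convenient to describe our games in a slightly richer syntax. In a \emph{game with instant edges}, parallel edges are allowed, each edge is either \emph{instant} or \emph{slow}, and there is no cycle of instant edges. The discount factor, written $\gamma$, applies only after slow edges: a reward is weighted by $\gamma^d$, where $d$ is the number of slow edges taken before it. Self-enforcing sets and punishment values are defined as above.

\begin{lemma}\label{lm:instant}
Let $\G$ be a game with instant edges whose discount factor is $\gamma=\beta^m$, with $m\geq2|V|$. By subdividing its edges, one can construct an ordinary game with discount factor $\beta$ that has, up to subdivision, the same SPE outcomes from each $v\in V$. Payoffs from $v$ are multiplied by a known positive rational that depends only on $v$.
\end{lemma}

\begin{proof}
Choose a bijection $\theta:V\to\{0,2,\dots,2|V|-2\}$ that increases along instant edges. Replace each edge from $u$ to $v$ with a path of length $\theta(v)-\theta(u)$ if it is instant, and $m+\theta(v)-\theta(u)$ if it is slow. Those lengths are at least $2$. The first edge of the path carries the original rewards multiplied by $\beta^{-\theta(u)}$, and the other edges carry none. Payoffs from $v$ are then multiplied by $\beta^{-\theta(v)}$. The new vertices offer no choice, so strategies and profitable deviations are unchanged.
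\end{proof}

In our constructions, the graph will not depend on $\gamma$, and $\gamma$ will only have to be small enough. We can thus always take $\gamma=\beta^m$ with $m$ large.

\subsection{History of the problem}

\paragraph{Antecedents.}
Abreu~\cite{Abreu88} showed that the pure SPE outcomes of a discounted repeated game are determined by the players' worst SPE payoffs. Berg and Kitti studied the structure and the computation of those outcomes and payoffs~\cite{BK19,Berg17}. With two players and public randomisation, the set of SPE payoffs of a repeated game is a polygon~\cite{AS14}.

In graph games, known undecidability results for equilibria rely on probabilities~\cite{UW11,BHT26}, or on objectives that already contain unbounded counters, such as energy objectives~\cite{BRV23}. Our games have neither. In repeated games, a computable strategy may have no computable best response~\cite{NZ96,DS20}. There, the uncomputability comes from a program that is given as the opponent's strategy. In Theorem~\ref{thm:repeated}, it comes from the payoff table alone.

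\paragraph{Borrowed ideas.}
Our plan is to force an aperiodic structure first, and then to run a machine on it. It comes from tilings~\cite{Berger66}, and the results of Section~\ref{sec:outcomes} are game-theoretic analogues of theorems of Myers~\cite{Myers74} and Simpson~\cite{Simpson14}. The aperiodic structure is a Sturmian word, whose lexicographic properties are classical~\cite{Lothaire,AG10}. Storing counters in devices that advance at the same speed and can only be reset is familiar from parametric timed automata~\cite{AHV93}.

\section{From tests to two-player games}\label{sec:tests}

When the discount factor is small, a payoff is an infinite word of digits, and payoffs are compared lexicographically. Offering a player a deviation then starts a comparison between their future rewards and the digits of a punishment value. We first formalise such comparisons without any reference to games.

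\subsection{Systems of tests}

Alphabets are finite and totally ordered, and $\preceq$ denotes the lexicographic order on words of the same length, finite or infinite. Positions in words start at $1$, and $Z_{m..n}$ is the factor $Z_m\dots Z_n$.

\begin{definition}[Test]
A \emph{test} from $\Sigma$ to $\Sigma'$ is a nondeterministic finite automaton with an initial state. Each transition has an \emph{input} $a\in\Sigma$ and an \emph{output} $b\in\Sigma'$, and may be \emph{opening}, \emph{closing}, or both. A \emph{run} on $Y\in\Sigma^\omega$ is an infinite path from the initial state whose inputs spell $Y$.

Each opening position $m$ of a run starts a \emph{window}. It ends at the first closing position $m'\geq m$, and is infinite if there is none. The run is \emph{valid for the reference} $Z\in\Sigma'^\omega$ if, on every window, the output is lexicographically at least the prefix of $Z$ of the same length. The test \emph{accepts $Y$ with reference $Z$} if it has such a run on $Y$.
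\end{definition}

Windows may overlap. Note that lowering the reference preserves acceptance.

\begin{definition}[System]
A \emph{system} is a finite set of \emph{variables}. Each variable $x$ has an alphabet $\Sigma_x$ and a nonempty finite set of \emph{conditions} $(T,z)$, where $z$ is a variable and $T$ is a test from $\Sigma_x$ to $\Sigma_z$. A \emph{solution} assigns a word $X^x\in\Sigma_x^\omega$ to each variable $x$, so that $T$ accepts $X^x$ with reference $X^z$ for every condition $(T,z)$ of $x$. Solutions are ordered componentwise.
\end{definition}

\begin{example}\label{ex:suffix}
On the alphabet $\bot\prec\top$, let $T_1$ be the test that outputs its input, opens a window at each position that follows a letter $\bot$, and never closes. A word $X$ is accepted with reference $X$ if and only if each suffix of $X$ that follows a letter $\bot$ is at least $X$.
\end{example}

In the rest of this section, we fix a system that has a solution. We delete the states from which no infinite path starts, so that every state has an outgoing transition.

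\subsection{Words as payoffs}

We identify each alphabet $\Sigma_x$, in increasing order, with the even digits $0,2,\dots,2|\Sigma_x|-2$. For a transition with output $b$, we set $\hat b=b+1$ if it is closing, and $\hat b=b$ otherwise. All those digits are at most $D=2\max_x|\Sigma_x|-1$. Let $K=D+2$, and let $\gamma\leq1/(16K)$ be a positive rational. We define:
\[
\val(d_1d_2\dots)=\sum_{n\geq1}\gamma^{n-1}d_n.
\]
Since $4K\gamma/(1-\gamma)<1$, the mapping $\val$ is strictly increasing on lexicographically ordered sequences of integers from $[-2K,2K]$.

\begin{lemma}\label{lm:valid}
A run with outputs $b_1b_2\dots$ is valid for $Z$ if and only if $\val(\hat b_m\hat b_{m+1}\dots)\geq\val(Z)$ for every opening position $m$.
\end{lemma}

\begin{proof}
This is immediate for an infinite window. Consider a finite one. If the output differs from $Z$ on that window, then the first difference is at least $2$ in absolute value, and adding $1$ to the last digit does not change the comparison. Otherwise, adding $1$ makes the sequence greater than $Z$, whatever follows.
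\end{proof}

\subsection{The game}

We define a game with instant edges, with players $1$ and $2$. It consists of a vertex $\sink$, which has a slow loop without rewards, and of several \emph{modules}. Each module follows a test. One player is its \emph{target}, and the other one is its \emph{driver}. It also has some other modules as \emph{sources}.

Let $I_x$ be the test on $\Sigma_x$ that outputs its input, opens a window at position $1$ only, and never closes. Each variable $x$ has the following modules.

\begin{center}
\begin{tabular}{lcccl}
Module & Test & Target & Driver & Sources\\\hline
one \emph{tester} per condition $(T,z)$ of $x$ & $T$ & $1$ & $2$ & $B_z$\\
the \emph{relay} $B_x$ & $I_x$ & $2$ & $1$ & all testers of $x$\\
the \emph{relay} $A_x$ & $I_x$ & $1$ & $2$ & $B_x$
\end{tabular}
\end{center}

Thus, the driver of a module is the target of its sources. A module has a vertex for each state $q$, two vertices $[\tau]$ and $\langle\tau\rangle$ for each transition $\tau$, and a vertex $\court$. Its edges are listed below, for each transition $\tau$ from $q$ to $q'$ with input $a$ and output $b$. Rewards are written in the order (target, driver).

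\begin{center}
\begin{tabular}{lllll}
From & Owner & To & Type & Rewards\\\hline
$q$ & driver & $[\tau]$ & instant & $(0,0)$\\
$[\tau]$ & target & $\langle\tau\rangle$ & instant & $(0,0)$\\
 & & $\court$ (\emph{objection}) & instant & $(0,0)$\\
$\langle\tau\rangle$ & driver & $q'$ & slow & $(a,\gamma\hat b)$\\
 & & entry of each source, if $\tau$ is opening (\emph{jump}) & slow & $(K,0)$\\
$\court$ & driver & $\sink$ (\emph{upheld}) & slow & $(2K,-K)$\\
 & & $\sink$ (\emph{overruled}) & slow & $(-K,-K)$\\\hline
$\ent$ & driver & $\sink$ (\emph{quit}) & slow & $(K,0)$\\
 & & $\chk$ & instant & $(0,0)$\\
$\chk$ & target & initial state & instant & $(0,0)$\\
 & & entry of $A_x$ & instant & $(0,-K)$
\end{tabular}
\end{center}

The vertices $\ent$ and $\chk$ exist only in testers. The \emph{entry} of a tester is its vertex $\ent$, and the entry of a relay is its initial state. There is no cycle of instant edges.

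Intuitively, objections make the driver follow any prescribed run, and jumps enforce its validity. The relays bring the punishment values of all the testers of $x$ back to the vertices $\chk$, which forces those testers to agree on one word.

Along a sequence of instant edges followed by one slow edge, each player's total reward lies in $[-2K,2K]$. Hence, for every play $\pi$ and each player $i$:
\begin{equation}\label{eq:tail}
\gamma\,|\mu_i(\pi)|\leq 4K\gamma\leq 1/4.
\end{equation}
For a module $M$, we write $p(M)$ for the punishment value of its target at its entry.

\subsection{From solutions to equilibria}

\begin{lemma}\label{lm:upper}
For every solution $(X^x)_x$ and every module $M$ of a variable $x$, we have $p(M)\leq\val(X^x)$.
\end{lemma}

\begin{proof}
All the sources of $M$ belong to one variable $z$, with $z=x$ for relays. Fix a run of the test of $M$ on $X^x$ that is valid for $X^z$. The \emph{main play} of $M$ starts from the entry, and follows that run forever. It gives the target the payoff $\val(X^x)$, and all its rewards are nonnegative. We also define \emph{auxiliary plays}:
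\begin{itemize}
\item from $\court$, both possible plays;
\item from $[\tau]$, an objection that is upheld;
\item from $q$, a move to some $[\tau]$, followed by an objection that is upheld;
\item from $\langle\tau\rangle$, when $\tau$ is not opening, the move to $q'$, followed by the auxiliary play from $q'$;
\item from $\langle\tau\rangle$, when $\tau$ is opening, a jump to some source, followed by its main play.
\end{itemize}
Let $\F$ be the set of suffixes of the main and auxiliary plays of all modules. By Lemma~\ref{lm:basic}, it suffices to show that $\F$ is self-enforcing. We consider each kind of vertex that offers a choice.

At $\court$, the driver is indifferent.

At $q$, the plays of $\F$ give the driver at least $-K$. A deviation followed by an upheld objection gives $-K$.

At $[\tau]$, a main play gives the target at least $0$, whereas an overruled objection gives $-K$. The auxiliary play gives $2K$, whereas moving to $\langle\tau\rangle$ and following the auxiliary play from there gives at most $K+1/4$.

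At $\langle\tau\rangle$ with $\tau$ opening, a jump followed by a main play gives the driver $\gamma\val(X^z)$, whichever source is chosen. By Lemma~\ref{lm:valid}, the main play of $M$ gives at least as much at each of its visits to $\langle\tau\rangle$. As for the auxiliary play, deviating to $q'$ and following the auxiliary play from there gives $\gamma(\hat b-K)<0\leq\gamma\val(X^z)$.

Only the main play visits $\ent$ and $\chk$. At $\ent$, quitting gives the driver $0$. At $\chk$, the deviation followed by the main play of $A_x$ gives the target $\val(X^x)$. Neither is profitable.
\end{proof}

\subsection{From equilibria to solutions}

\begin{lemma}\label{lm:lower}
There is a solution $(X^x)_x$ such that $p(M)=\val(X^x)$ for every variable $x$ and every module $M$ of $x$.
\end{lemma}

\begin{proof}
For each module $M$, let $\pi^M$ be an SPE outcome from its entry that gives the target $p(M)$. Since the system has a solution, Lemma~\ref{lm:upper} gives:
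\begin{equation}\label{eq:small}
p(M)\leq D+1/4<K-1.
\end{equation}
Moreover, no SPE outcome contains an objection that is then overruled. Indeed, the target would get $-K$ from $[\tau]$, whereas moving to $\langle\tau\rangle$ gives at least $-1/4$ by~\eqref{eq:tail}.

\paragraph{Relays.}
Let $M$ be a relay of $x$. By~\eqref{eq:tail} and~\eqref{eq:small}, the play $\pi^M$ has no objection and no jump at its first transition $\tau$. No jump is available later. Either it reads an infinite word $Y$, or it reads a finite word $u$ and ends with an upheld objection, in which case we set $Y=u0^\omega$. In both cases, the target gets at least $\val(Y)$ and the driver gets at most $\gamma\val(Y)$. At $\langle\tau\rangle$, the driver could jump to any source $M'$ and get at least $\gamma p(M')$. We have thus found $Y\in\Sigma_x^\omega$ such that:
\begin{equation}\label{eq:relay}
p(M')\leq\val(Y)\leq p(M)\quad\text{for every source $M'$ of $M$.}
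\end{equation}

\paragraph{Testers agree.}
Let $M$ be a tester of $x$. By~\eqref{eq:small}, the play $\pi^M$ does not quit. It gives player $2$ at least $0$, since that player could quit. It therefore does not move from $\chk$ to $A_x$, which would give player $2$ at most $-K+\gamma D+1/4<0$. Player $1$ could make that move, hence $p(A_x)\leq p(M)$.

Let $X^x$ be the word given by~\eqref{eq:relay} for the relay $B_x$. Using~\eqref{eq:relay} for both relays, we obtain:
\[
p(M)\leq\val(X^x)\leq p(B_x)\leq p(A_x)\leq p(M).
\]
All those quantities are therefore equal, for every tester $M$ of $x$.

\paragraph{Testers accept.}
Let $M$ be the tester of a condition $(T,z)$ of $x$. Assume that $\pi^M$ leaves $M$, by a jump or an upheld objection, after reading a finite word $u$. By~\eqref{eq:tail}, the target's payoff $\val(X^x)$ lies between $\val(u\,(K-1)\,0^\omega)$ and $\val(u\,(2K)\,0^\omega)$. Then $X^x$ lies lexicographically between those two sequences, which is impossible, since its digits are at most $K-2$.

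Hence $\pi^M$ follows an infinite run of $T$. Its input has value $\val(X^x)$, and is thus $X^x$. At each opening position $m$, the driver could jump to $B_z$, hence:
\[
\gamma\val(\hat b_m\hat b_{m+1}\dots)\geq\gamma p(B_z)=\gamma\val(X^z).
\]
By Lemma~\ref{lm:valid}, that run is valid for $X^z$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{thm:systems}
Every system that has a solution has a least solution $(X^x)_x$. For every positive rational $\gamma\leq1/(16K)$, in the two-player game constructed above, the punishment value of player $2$ at the entry of $B_x$ is $\val(X^x)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:upper}, the solution given by Lemma~\ref{lm:lower} is below every solution.
\end{proof}

\section{Uncomputable punishments}\label{sec:punishments}

A word is \emph{definable}, for an order on its alphabet, if it is a component of the least solution of a system, for a variable with that ordered alphabet. It is \emph{pinned} if it is definable both for some order and for the reverse order. A window can then be compared with it from both sides, that is, tested for equality.

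\subsection{An aperiodic pinned word}

Define $s_0=0$, $s_1=001$, and $s_{n+1}=s_ns_{n-1}$. Let $W=00100010010\dots$ be the limit of those words. Their lengths $\ell_n=|s_n|$ are $1,3,4,7,11,18,\dots$, and modulo $5$, they repeat the pattern $1,3,4,2$. Hence \emph{the residue of $\ell_n$ modulo $5$ determines the parity of $n$}. This is why we use $W$ rather than the Fibonacci word.

For $n\geq1$, we can write $s_n=u_nt_n$, where $t_n=01$ if $n$ is odd and $t_n=10$ if $n$ is even.

\begin{lemma}\label{lm:sturmian}
The word $W$ has the following properties.
\begin{enumerate}
\item For every $n\geq1$, we have $s_{n+2}=s_nu_{n+1}t_n$.
\item Let $\bot\prec\top$ be either order on $\{0,1\}$. Each suffix of $W$ that follows a letter $\bot$ is at least $W$, and each suffix that follows a letter $\top$ is at most $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s_{n+2}=s_ns_{n-1}s_n$, the first point amounts to $s_{n-1}s_n=u_{n+1}t_n$. This holds for $n=1$. If it holds for $n$, then $u_{n+2}=s_nu_{n+1}$, hence $s_ns_{n+1}=u_{n+2}t_{n+1}$.

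The word $W$ is the characteristic Sturmian word of slope $\alpha=[0;3,1,1,\dots]$, which means that $W_n=\lfloor(n+1)\alpha\rfloor-\lfloor n\alpha\rfloor$ for all $n\geq1$~\cite[Section~2.2]{Lothaire}. Every factor of length $k$ thus contains $\lfloor k\alpha\rfloor$ or $\lfloor k\alpha\rfloor+1$ letters $1$. The prefixes of length $k$ of $0W$ and $1W$ attain those two bounds, respectively. In the usual order, every suffix of $W$ therefore lies between $0W$ and $1W$. This gives the second point, for both orders.
\end{proof}

\begin{lemma}\label{lm:W}
The word $W$ is pinned.
\end{lemma}

\begin{proof}
Fix either order $\bot\prec\top$. Call an index $n\geq1$ \emph{rising} if $t_n=\bot\top$, and \emph{falling} otherwise. Call a position \emph{allowed} if it is congruent modulo $5$ to $\ell_n$ for some rising $n$. When $n$ is falling, the position $\ell_n$ is not allowed. Let $n_0$ be the rising element of $\{2,3\}$.

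Our system has one variable $x$, and two conditions $(T_1,x)$ and $(T_2,x)$. The test $T_1$ is that of Example~\ref{ex:suffix}. The test $T_2$ outputs its input, and guesses a factorisation of it of the form:
\[
s_{n_0}\;g_1\bot\top\;g_2\bot\top\;g_3\bot\top\cdots
\]
Each $g_j$ is nonempty and is a window, and each block $g_j\bot\top$ must end at an allowed position. The factorisation may also stop with an infinite $g_j$. This is a finite automaton, since it only needs to count positions modulo $5$.

\paragraph{The word $W$ is a solution.}
It passes $T_1$ by the second point of Lemma~\ref{lm:sturmian}. By the first point, it passes $T_2$ with the windows $u_{n+1}$, for $n=n_0,n_0+2,\dots$, which are prefixes of $W$.

\paragraph{No solution is smaller.}
Assume that $X\prec W$ is a solution, and let $k$ be the first position where the two words differ. Then $X_k=\bot$ and $W_k=\top$. Consider the factorisation of $X$ given by a valid run of $T_2$. We have $k>\ell_{n_0}$.

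Suppose that $k$ lies in a window, which starts at position $m+1$. Then $W_m=X_m=\top$, and Lemma~\ref{lm:sturmian} gives:
\[
X_{m+1..k}\prec W_{m+1..k}\preceq W_{1..k-m}=X_{1..k-m}.
\]
This contradicts validity. Hence $X_k$ is the letter $\bot$ that follows a window, and the position $k+1$ is allowed.

Let $n$ be the largest falling index with $\ell_n<k$. It exists, since $n_0-1$ is falling. Then $k\leq\ell_{n+2}$, and $W$ begins with $s_{n+2}=s_nu_{n+1}\top\bot$. We have $k\neq\ell_{n+2}$ because $W_k=\top$, and $k+1\neq\ell_{n+2}$ because $\ell_{n+2}$ is not allowed. So $k$ lies in the factor $u_{n+1}$, which is a prefix of $W$. With $m=\ell_n$, we obtain $X_m=W_m=\bot$ and:
\[
X_{m+1..k}\prec W_{m+1..k}=W_{1..k-m}=X_{1..k-m}.
\]
Thus $X$ fails the test $T_1$: contradiction.
\end{proof}

\subsection{Reading a pinned word}

\begin{definition}[Multi-head automaton]
A \emph{multi-head automaton} is a nondeterministic finite automaton with an initial state and finitely many \emph{heads}, which all start at position $1$ of an infinite word $Z$. Each transition specifies the letter that each head must be reading, and a set of heads to \emph{reset}. When it is taken, those heads return to position $1$, and the other ones advance by one position. An \emph{execution} on $Z$ is an infinite sequence of transitions that can be taken successively from the initial state. Its steps are numbered from $1$.
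\end{definition}

\begin{lemma}\label{lm:heads}
Let $Z$ be pinned, and let $\A$ be a multi-head automaton that has an execution on $Z$. For every order on the transitions of $\A$, its least execution on $Z$ is definable, by a system that can be constructed from $\A$. In particular, if that execution is unique, then it is pinned.
\end{lemma}

\begin{proof}
Take the disjoint union of two systems that define $Z$ for opposite orders, with the variables $z^+$ and $z^-$. Add a variable $y$, whose letters are the transitions of $\A$. For each head $k$ and each sign $s$, give it a condition $(T_{k,s},z^s)$. The test $T_{k,s}$ checks that its input is a path of $\A$ from the initial state, and outputs the letters specified for head $k$. It closes at each reset of that head, and it opens at position $1$ and just after each such reset.

When both references are $Z$, a path passes $T_{k,+}$ and $T_{k,-}$ if and only if the output on each window is a prefix of $Z$. The words that pass all the tests are then exactly the executions of $\A$ on $Z$. They form a closed set, which has a least element $Y$. Extending the least solution of the old variables with $Y$ gives a solution.

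In any other solution, the old variables are at least as large. The word assigned to $y$ thus still passes its tests when both references are lowered to $Z$. It is therefore an execution, and is at least $Y$.
\end{proof}

\subsection{A clock and two counters}

\begin{lemma}\label{lm:clock}
There is a computable pinned word $C$, and a set of letters called \emph{rings}, such that the rings occur in $C$ exactly at the positions $\ell_1,\ell_2,\ell_3,\dots$
\end{lemma}

\begin{proof}
We describe a deterministic automaton with three heads on $W$. Head $0$ is never reset. Head $1$ is first reset at step $\ell_1=3$, and head $2$ at step $\ell_2=4$. After each of its resets, a head is compared with head $0$, and it is reset again one step after their first disagreement.

Suppose that a head is reset at step $\ell_n$. It then reads $u_{n+1}t_{n+1}$ while, by Lemma~\ref{lm:sturmian}, head $0$ reads $u_{n+1}t_n$. They first disagree at step $\ell_{n+2}-1$, so the next reset occurs at step $\ell_{n+2}$. Let $C$ be the unique execution, and let the rings be the transitions that reset a head. The word $C$ is pinned by Lemmas~\ref{lm:W} and~\ref{lm:heads}.
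\end{proof}

\begin{lemma}\label{lm:machine}
Given an effectively closed set $P\subseteq\{0,1\}^\omega$, one can construct an automaton $\A_P$ with four heads, some of whose transitions are labelled by bits, such that reading the labels is a computable homeomorphism from its executions on $C$ onto $P$. That homeomorphism is increasing for a suitable order on the transitions.
\end{lemma}

\begin{proof}
Consider the following program. At stage $n$, it chooses a bit, runs $n$ steps of the enumeration of the forbidden prefixes of $P$, and fails if it finds a prefix of the word chosen so far. Its infinite computations correspond exactly to the elements of $P$. By Minsky's simulation~\cite[Chapter~14]{Minsky}, which leaves choices unchanged, it can be implemented by a machine with two counters that start at $0$. Its instructions are increments, zero tests with decrement, binary choices, and failure.

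We store each counter in two heads. A \emph{tick of value $c\geq0$} is a step at which one of them, the \emph{leader}, reads position $\ell_{c+1}$, while the other one, the \emph{follower}, is reset. The first tick is at step $3$, and has value $0$.

After a tick of value $c$, the leader reads its next ring $\ell_{c+2}-\ell_{c+1}=\ell_c$ steps later. Call that step the \emph{signal}. The follower is then reading position $\ell_c$. We have $c=0$ if and only if the signal comes one step after the tick, which the automaton can detect. It can now make the next tick, with the roles of the two heads exchanged, at one of three moments:
\begin{itemize}
\item at the signal itself, if $c\geq1$, which gives the value $c-1$;
\item at the follower's first ring strictly after the signal, which gives the value $c$;
\item at the follower's second ring strictly after the signal, which gives the value $c+1$.
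\end{itemize}

The two counters run independently, and each produces signals forever. An instruction about a counter waits for the next signal of that counter, and is performed there. At all other signals, the value is kept. A choice is made by two transitions labelled $0$ and $1$, and failure is a state without transitions.

The automaton is deterministic apart from choices, and $C$ is computable. An execution can thus be computed from its labels. Two distinct executions first differ at a choice, so it suffices to order the transitions labelled $0$ before those labelled $1$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{thm:degrees}
Let $\beta\in(0,1)$ be rational. The Turing degrees of the punishment values of two-player discounted-sum games with discount factor $\beta$ are exactly the c.e.\ degrees. In particular, there is such a game, with an initial vertex, for which the following problem is undecidable: given $t\in\Q$, does some pure SPE give player $2$ a payoff at most $t$?
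\end{theorem}

\begin{proof}
Punishment values have c.e.\ degree by Remark~\ref{rk:upper}.

Conversely, let $P$ be a nonempty effectively closed set. By Lemmas~\ref{lm:heads}, \ref{lm:clock} and~\ref{lm:machine}, the least execution $Y$ of $\A_P$ on $C$ is definable, and is Turing equivalent to $\min P$. By Theorem~\ref{thm:systems} and Lemma~\ref{lm:instant}, we can construct a two-player game with discount factor $\beta$, a vertex $v$, and a rational $\rho>0$, such that:
\begin{equation}\label{eq:value}
p_2(v)=\rho\,\val(Y).
\end{equation}
Two words that first differ at position $n$ have values at distance at least $\gamma^{n-1}$. The word $Y$ can therefore be recovered from approximations of $p_2(v)$, and $p_2(v)$ has the degree of $\min P$.

Given a c.e.\ set $H$ of positive integers, let $P$ be the set of words that have the letter $1$ at every position in $H$. It is effectively closed, and $\min P$ is the characteristic word of $H$. When $H$ is the halting problem, the condition $p_2(v)\leq t$ is undecidable.
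\end{proof}

\begin{theorem}\label{thm:gap}
Let $\beta,\varepsilon\in(0,1)$ be rational. The constrained existence problem of pure SPEs is $\Pi^0_1$-complete in two-player discounted-sum games with discount factor $\beta$. Moreover, in such games with rewards in $[-1,1]$, no algorithm distinguishes the case where some pure SPE gives player $1$ the payoff $1$ from the case where all of them give that player at most $\varepsilon$.
\end{theorem}

\begin{proof}
Membership is Remark~\ref{rk:upper}. For hardness, take a Turing machine, and define $P$ by forbidding the prefix $0$ if and when the machine halts. All executions of $\A_P$ share a prefix $u$ before the first choice, which is made by two transitions with digits $d_0<d_1$. We can compute $u$, $d_0$ and $d_1$. The least execution begins with $ud_0$ if the machine never halts, and with $ud_1$ otherwise. In the game of~\eqref{eq:value}, with $t=\rho\val(u\,(d_0+1)\,0^\omega)$, we thus have $p_2(v)\leq t$ if and only if the machine never halts.

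Multiplying a player's rewards by a positive constant does not change the SPEs. We can therefore assume that the rewards and payoffs of player $1$ all lie in $[-\varepsilon,\varepsilon]$. Add an initial vertex, where player $2$ either moves to $v$ without rewards, or stops in a fresh sink with the reward $1$ for player $1$ and $\beta t$ for player $2$. Stopping is an SPE outcome if and only if $p_2(v)\leq t$, and every other play gives player $1$ at most $\varepsilon$. Finally, scale the rewards of player $2$ into $[-1,1]$.
\end{proof}

\section{Uncomputable equilibria}\label{sec:outcomes}

So far, the executions of $\A_P$ have been checked in separate subgames, and only the least one was visible. With more players, they can all be checked along the outcome.

\subsection{Every effectively closed set is a set of outcomes}

\begin{theorem}\label{thm:universal}
Given a rational $\beta\in(0,1)$ and an effectively closed set $P\subseteq\{0,1\}^\omega$, one can construct a nine-player discounted-sum game with discount factor $\beta$, a vertex $v_0$, and a player $0$, such that the set of pure SPE outcomes $\pi$ from $v_0$ with $\mu_0(\pi)=0$ is computably homeomorphic to $P$.
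\end{theorem}

By Remark~\ref{rk:upper}, such a set of outcomes is always effectively closed. The theorem thus describes all the possibilities, up to computable homeomorphism.

\begin{proof}
We construct a game with instant edges, and conclude with Lemma~\ref{lm:instant}. Besides player $0$, there is a player $(k,s)$ for each of the four heads $k$ of $\A_P$, and each of the two opposite orders $s\in\{+,-\}$ for which $C$ is definable. We write $C^s$ for the sequence of digits that represents $C$ in the order $s$.

For each pair $(k,s)$, take a fresh copy of the game of Theorem~\ref{thm:systems} for a system that defines $C$ in the order $s$. All copies use the same small $\gamma$. Player $(k,s)$ takes the role of player $2$, player $(k,-s)$ takes that of player $1$, and the others have no rewards. That copy has a vertex $v_{k,s}$ where the punishment value of $(k,s)$ is $\val(C^s)$.

We may assume that each state of $\A_P$ records which heads are at position $1$. The \emph{main part} of the game has a vertex for each state $q$, controlled by player $0$, and $v_0$ is the initial state. From $q$, a slow edge leads to a sink, with the reward $-1$ for player $0$. For each transition $\tau$ from $q$ to $q'$, we add a fresh path from $q$ to $q'$, as follows.
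\begin{itemize}
\item By instant edges, it visits one vertex of each player $(k,s)$ such that head $k$ is at position $1$ in $q$. That player can leave by an instant edge to $v_{k,s}$, with the reward $-1$ for player $0$.
\item By one more instant edge it reaches a vertex $[\tau]$, whose only edge is a slow edge to $q'$. That edge gives each player $(k,s)$ the digit, in the order $s$, of the letter that $\tau$ specifies for head $k$, plus $1$ if $\tau$ resets that head.
\end{itemize}
All other rewards in the main part are $0$.

Player $0$ never gets more than $0$, and a play $\pi$ from $v_0$ gives that player $0$ if and only if it stays in the main part. It then spells a path of $\A_P$. If $\pi$ is an SPE outcome, then each player $(k,s)$ gets at least $\val(C^s)$ from each of their vertices along $\pi$. Conversely, if those inequalities hold, then adding the suffixes of $\pi$ to $\Out$ gives a self-enforcing set: a deviation of $(k,s)$ is answered by that player's worst SPE outcome from $v_{k,s}$, and a deviation of player $0$ by any SPE outcome.

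By Lemma~\ref{lm:valid}, those inequalities say that the path passes the eight tests $T_{k,s}$ from the proof of Lemma~\ref{lm:heads}, with reference $C$. As shown there, this means that it is an execution of $\A_P$ on $C$. Lemma~\ref{lm:machine} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:buchi}
For every rational $\beta\in(0,1)$, the following holds in nine-player discounted-sum games with discount factor $\beta$.
\begin{enumerate}
\item There is a positive instance of the constrained existence problem in which no pure SPE that satisfies the constraints has a computable outcome.
\item Deciding whether some pure SPE outcome from a given vertex visits a given set of vertices infinitely often is $\Sigma^1_1$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first point, take a nonempty $P$ without computable elements.

The second problem is in $\Sigma^1_1$ by Lemma~\ref{lm:basic}. We reduce from the $\Sigma^1_1$-complete problem of deciding whether a computable tree in $\mathbb{N}^*$ has an infinite branch (see~\cite{Harel86}). Define $P$ by forbidding the prefixes $0^{n_1}1\cdots0^{n_j}1$ such that $(n_1,\dots,n_j)$ is not in the tree. The tree has an infinite branch if and only if some word of $P$ has infinitely many letters $1$. That holds if and only if some SPE outcome from $v_0$ visits infinitely often the vertices $[\tau]$ with $\tau$ labelled $1$.
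\end{proof}

\subsection{Repeated games}

A \emph{stage game} has finitely many players, finite sets of actions, and rational payoffs. In its \emph{$\beta$-discounted repetition}, the players choose actions simultaneously at each step, observe all past actions, and receive the discounted sum of their stage payoffs. Pure SPEs need not exist. Their outcomes still form the largest self-enforcing set, by the proof of Lemma~\ref{lm:basic}, where a deviation is now a change of one player's current action~\cite{Abreu88}.

\begin{theorem}\label{thm:repeated}
For every rational $\beta\in(0,1)$, there is a finite multiplayer stage game whose $\beta$-discounted repetition has pure SPEs, but no computable pure SPE.
\end{theorem}

\begin{proof}
Let $\G$ be the game of Theorem~\ref{thm:universal}, for a nonempty set $P$ without computable elements. Along each of its plays, player $0$ has at most one nonzero reward, which is negative. Fix an injection $\psi:V\to[0,1]\cap\Q$ that takes the values $0$ and $1$. Let $N$ be an integer that is large with respect to $\G$, and let $N'$ be large with respect to $N$. We write $[\phi]$ for $1$ if $\phi$ holds, and for $0$ otherwise.

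\paragraph{The stage game.}
A \emph{proposer}, whose payoff is always $0$, chooses an edge $uv$ of $\G$. Every other player either \emph{accepts} or \emph{vetoes}. Those players are two \emph{wardens} $+$ and $-$, a \emph{delegate} $(i,w)$ for each $i\in\Pi$ and $w\in V$, and a player $*$. The action profile is \emph{unanimous} if they all accept.

\begin{center}
\begin{tabular}{lll}
Player & Payoff if unanimous & Veto payoff\\\hline
$+$ & $\psi(u)-\beta\psi(v)$ & $\psi(u)$\\
$-$ & $-\psi(u)+\beta\psi(v)$ & $\beta-\psi(u)$\\
$(i,w)$ & $r_i(uv)-N[u=w]+\beta N[v=w]$ & $r_i(uw)-N[u=w]+\beta N$\\
$*$ & $-r_0(uv)-N[u=v_0]+\beta N[v=v_0]$ & $-N[u=v_0]+\beta N$
\end{tabular}
\end{center}

The veto payoff of $(i,w)$ is as shown when $u\in V_i$ and $uw\in E$, and is $-N'$ otherwise. In a profile that is not unanimous, those who accept get $-N'$, and those who veto get their veto payoff, with one exception. Each warden has two veto actions, heads and tails. If both wardens veto, then $-$ gets $-N'$ when their actions agree, and $+$ gets $-N'$ when they differ. Against any actions of the others, each warden can thus obtain their veto payoff.

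Along a unanimous sequence that spells a play $\pi$ of $\G$ from $u$, the sums telescope. The wardens get $\psi(u)$ and $-\psi(u)$, the delegate $(i,w)$ gets $\mu_i(\pi)-N[u=w]$, and player $*$ gets $-\mu_0(\pi)-N[u=v_0]$. Consider a veto at the first step, followed by a play $\chi$. For $(i,w)$, when $u\in V_i$ and $uw\in E$, it is unprofitable if and only if:
\[
r_i(uw)+\beta\mu_i(\chi)+\beta N[\chi_0\neq w]\leq\mu_i(\pi).
\]
Since $N$ is large, this is equivalent to:
\begin{equation}\label{eq:delegate}
\chi_0=w\quad\text{and}\quad\mu_i(u\chi)\leq\mu_i(\pi).
\end{equation}
For player $*$, it is unprofitable if and only if:
\begin{equation}\label{eq:star}
\beta N[\chi_0\neq v_0]-\beta\mu_0(\chi)\leq-\mu_0(\pi).
\end{equation}

\paragraph{There is a pure SPE.}
The set $\Out$ of SPE outcomes of $\G$ is self-enforcing in the repeated game. The proposer is indifferent. A veto of $+$ is answered by a play from the vertex where $\psi=0$, and a veto of $-$ by a play from the vertex where $\psi=1$. A veto that pays $-N'$ is answered by any play of $\Out$. The other vetoes of delegates are answered by plays that satisfy~\eqref{eq:delegate}, which exist by Lemma~\ref{lm:basic}. A veto of $*$ is answered by a play of $\Out$ from $v_0$ with $\mu_0=0$, which exists because $P\neq\emptyset$.

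\paragraph{Pure SPE outcomes are SPE outcomes of $\G$.}
Let $p_+$ and $p_-$ be the infima of the wardens' pure SPE payoffs. Their vetoes give $p_+\geq\beta p_+$ and $p_-\geq\beta-1+\beta p_-$, hence $p_+\geq0$ and $p_-\geq-1$. In an SPE outcome whose first proposal is $uv$, they therefore get at least $\psi(u)$ and $-\psi(u)$.

The sum of their stage payoffs is $0$ in unanimous profiles, and at most $1-N'<0$ in the other ones. All the profiles of the outcome are thus unanimous, and warden $+$ gets exactly $\psi(u)$. The same applies from the second proposal $u'v'$, so that $\psi(u)=\psi(u)-\beta\psi(v)+\beta\psi(u')$, and $u'=v$. Hence the pure SPE outcomes of the repeated game spell plays of $\G$. By~\eqref{eq:delegate}, those plays form a self-enforcing set in $\G$, and they belong to $\Out$.

\paragraph{No pure SPE is computable.}
The outcome of a pure SPE has a suffix $\pi$ with $\mu_0(\pi)=0$. Let $\chi\in\Out$ be the play that this SPE prescribes after a veto of $*$ at the first step of that suffix. By~\eqref{eq:star}, the play $\chi$ starts from $v_0$ and satisfies $\mu_0(\chi)=0$. If the SPE were computable, then so would be $\chi$, and $P$ would have a computable element.
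\end{proof}

\subsection{Open problems}

We do not know how many players Theorem~\ref{thm:universal} requires, and in particular whether two suffice. Theorem~\ref{thm:degrees} identifies the degrees of punishment values, but not the real numbers that occur. Our arguments do not apply to randomised strategies, since mixing destroys the encoding of words by payoffs. Nor do they apply to pure Nash equilibria, whose punishment values are values of zero-sum games, and are therefore rational.

\section{Discussion}

The weak negotiation function reduces the study of SPEs in a discounted-sum game to that of one vector $\lambda^\star$. In mean-payoff games, the corresponding vector has a short description~\cite{Brice26}. We have shown that with discounting it can encode the halting problem, already with two players. The iterates of the weak negotiation function then approach it from below with no computable rate of convergence.

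This obstacle is distinct from the target discounted-sum problem, since it is present for $\beta=1/2$. It comes from the credibility of punishments: each of them is compared, digit by digit, with the punishments that sustain it, and those comparisons suffice to run any program.

\end{document}
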